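\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vone}{\bm{1}}
\newcommand{\ve}{\bm{e}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vvarphi}{\bm{\varphi}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
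\newcommand{\mGamma}{\bm{\Gamma}}
\newcommand{\mDelta}{\bm{\Delta}}
\newcommand{\mTheta}{\bm{\Theta}}
\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\mPsi}{\bm{\Psi}}
\allowdisplaybreaks

\title{\bf An Elementary Proof of the Statistical Error Bound for
Knowledge-Embedded Latent Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge-embedded latent projection fits a logistic factor model to a sparse
binary matrix while confining the column embeddings to a kernel principal
subspace. Tang, Yuan, Xia and Cai bounded its error by an estimation term,
which does not involve the number of columns, plus a kernel approximation term.
Bounds of this kind are usually derived from concentration inequalities for the
spectral norm of a random matrix. We give a short, self-contained proof in
which two changes of variables, a halving and a Gaussian shift, do all the
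probabilistic work. It uses no matrix concentration, covering argument or union
bound. The proof also yields a stronger result: the logarithmic factors and the
sparsity threshold disappear, and the failure probability is exponentially
small.
\end{abstract}

\section{Introduction}

Large binary matrices, such as networks, item responses and tables of patients
by clinical codes, are often modeled by assuming that their log-odds have low
rank \citep{hoff2002,ma2020,chen2022}. An $n\times p$ matrix of rank $r$ has
about $r(n+p)$ free parameters, so the error per entry stays of order $r/n$
however many columns are observed. Side information can lower this count
\citep{agarwal2026,yang2026}. In the knowledge-embedded latent projection
(KELP) method of \citet{tang2026}, each column comes with a semantic vector,
and the column embeddings are restricted to the first $q$ kernel principal
components of these vectors. Theorem~1 of that paper shows that $p$ may then be
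replaced by $q$ in the estimation error, at the price of an approximation error
governed by the first discarded eigenvalue.

\paragraph{The Sparse Noise Term.}
The difficulty in such a result is to bound $\ip{\mZ}{\mD}$, where $\mZ$ is the
centered data matrix and $\mD$ is a low-rank error that depends on the data.
The bound has to reflect both the reduced dimension $q$ and the small variance
of sparse entries. The customary approach passes to the spectral norm of the
projected noise. A net combined with Hoeffding's inequality loses the variance,
so one turns to a matrix concentration theorem.

We avoid the spectral norm by keeping a fact that it discards, namely that
$\mD$ has bounded entries. Write $\mD=\mA\mB$. For a fixed left factor $\mA$,
the matrix $\mD$ ranges over a linear space, and the substitution
$\mX\mapsto(\mD+\mX)/2$ in one integral controls that whole space. A Gaussian
shift then passes from a fixed left factor to all of them, and bounded entries
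make the shift harmless. These two steps contribute $rq$ and $rn$,
respectively. The rest of the proof is the usual Taylor expansion of the
likelihood.

Sections~\ref{sec:model} and~\ref{sec:estimation} recall the model and the
estimator. Section~\ref{sec:theory} states the results and relates the argument
to earlier work, and Section~\ref{sec:discussion} concludes. Complete proofs
appear in Supplementary Material~\ref{app:noise} and~\ref{app:main} at the end
of this paper.

\paragraph{Notation.}
We write $\ip{\mA}{\mB}=\operatorname{tr}(\mA^\top\mB)$. The Frobenius norm,
spectral norm and largest absolute entry of $\mA$ are $\|\mA\|_F$, $\|\mA\|_2$
and $\|\mA\|_{\max}$, and its rows and columns are $\mA_{i*}$ and $\mA_{*j}$.
The all-ones vector is $\vone_p$, and $\mJ_p=\mI_p-p^{-1}\vone_p\vone_p^\top$.
The function $\sigma(x)=e^x/(1+e^x)$ acts on matrices entrywise.

\section{Knowledge-Embedded Latent Projection Model}\label{sec:model}

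The setting is that of \citet{tang2026}. Fix semantic vectors
$\ve_1,\dots,\ve_p$ and a positive semi-definite kernel $\mc K$ with
reproducing kernel Hilbert space $\mc H$. The entries of
$\mY\in\{0,1\}^{n\times p}$ are independent, with $\E\mY=\sigma(\mTheta^*)$ and
\[
\mTheta^*=\rho^*\vone_n\vone_p^\top+\valpha^*\vone_p^\top+\mU^*\mV^{*\top},
\qquad V^*_{j\ell}=\varphi_\ell(\ve_j).
\]
Here $\mU^*\in\R^{n\times r}$, and
$\vvarphi=(\varphi_1,\dots,\varphi_r)\in\mc H^r$ is centered, meaning that
$\sum_j\vvarphi(\ve_j)=\bm 0$. Its norm is given by
$\|\vvarphi\|_{\mc H}^2=\sum_\ell\|\varphi_\ell\|_{\mc H}^2$. The intercept
$\rho^*$ sets the sparsity level and may tend to $-\infty$.

\section{Estimation Method}\label{sec:estimation}

Let $\mu_1\ge\dots\ge\mu_p=0$ be the eigenvalues of the centered Gram matrix
$\mK_c=\mJ_p[\mc K(\ve_j,\ve_{j'})]\mJ_p$. Fix $1\le q<p$, possibly as a
function of $\mK_c$. Collect the first $q$ orthonormal eigenvectors in
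$\mPhi_{[q]}\in\R^{p\times q}$, and put
\[
\mPsi_{[q]}=\mPhi_{[q]}\operatorname{diag}(\mu_1,\dots,\mu_q)^{1/2}
=\mK_c^{1/2}\mPhi_{[q]}.
\]
For a constant $M>0$ and numbers $M_1>M_2>0$ that may depend on the dimensions,
the parameter space is
\begin{align*}
\mc F=\Big\{&\rho\vone_n\vone_p^\top+\valpha\vone_p^\top
+\mU(\mPsi_{[q]}\mGamma)^\top:\
\mU\in\R^{n\times r},\ \mGamma\in\R^{q\times r},\ \valpha^\top\vone_n=0,\\
&\quad \|\valpha\|_\infty,\ \max_i\|\mU_{i*}\|^2,\ \|\mGamma\|_F^2\le M,\
-M_1\le\rho\le-M_2\Big\}.
\end{align*}
The KELP estimator $\widehat{\mTheta}$ is any minimizer over this compact set of
\[
\mc L(\mTheta)=\sum_{i,j}\big\{\log(1+e^{\Theta_{ij}})-Y_{ij}\Theta_{ij}\big\}.
\]

\section{Theoretical Results}\label{sec:theory}

We state the error bound first, and then the one probabilistic inequality on
which it rests.

\subsection{Statistical Error}

Let $\mTheta_q^*$ be obtained from $\mTheta^*$ by replacing $\mV^*$ with its
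projection $\mV_q^*=\mPhi_{[q]}\mPhi_{[q]}^\top\mV^*$. The bound of
\citet{tang2026} is asserted uniformly over $\mc F$, while $\mTheta^*$ itself
is allowed to lie outside $\mc F$. We take this to mean uniformly over true
parameters with $\mTheta_q^*\in\mc F$. Remark~\ref{rmk:feasible} explains why a
requirement of this kind has to be understood. The following theorem is proved
in Supplementary Material~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\mTheta_q^*\in\mc F$, and suppose that
\begin{itemize}
\item[(C1)] $\valpha^{*\top}\vone_n=0$, $\|\valpha^*\|_\infty\le M$,
$\max_i\|\mU^*_{i*}\|^2\le M$ and $-M_1\le\rho^*\le-M_2$;
\item[(C2)] $\|\vvarphi\|_{\mc H}\le C_\varphi$ and
$\sup_{\ve}\mc K(\ve,\ve)\le C_K$.
\end{itemize}
There is a constant $C$, depending only on $M$, $C_\varphi$ and $C_K$, such
that for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
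\|\widehat{\mTheta}-\mTheta^*\|_F^2\le C(1+M_1-M_2)^2
\Big[e^{-\rho^*}\{r(n+q)+t\}+\|\mU^*\|_2^2\,\mu_{q+1}\Big].
\end{equation}
\end{theorem}

The original bound follows for all dimensions, ranks and sparsity levels. Its
additional hypothesis $\Theta^*_{ij}\lesssim-M_2$ is not needed.

\begin{corollary}[Theorem 1 of \citealp{tang2026}]\label{cor:original}
Under the same conditions, for every $c>0$ there is a constant
$C'=C'(c,M,C_\varphi,C_K)$ such that, with probability at least $1-(n+q)^{-c}$,
\[
\|\widehat{\mTheta}-\mTheta^*\|_F^2\le C'(\mc E_{n,q,r}^2+\mc A_{n,p,q}^2),
\]
where
\begin{align*}
\mc E_{n,q,r}^2&=e^{2M_1}r(n+q)\log(n+q)
\max\Big\{e^{-M_2},\frac{\log(n+q)}{n+q}\Big\},\\
\mc A_{n,p,q}^2&=e^{2M_1}\|\mU^*\|_2^2\,\mu_{q+1}.
\end{align*}
\end{corollary}

To see this, take $t=c\log(n+q)\le c\,r(n+q)$ in \eqref{eq:main}. Since
$(1+M_1-M_2)^2\le2e^{M_1-M_2}$, $e^{-\rho^*}\le e^{M_1}$ and $\log(n+q)>2/3$,
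the right side is at most $C\{3(1+c)\mc E_{n,q,r}^2+2\mc A_{n,p,q}^2\}$.

\begin{remark}[Impact of Sparsity]
When $M_1-M_2$ is bounded, \eqref{eq:main} gives an error of order
$e^{M_1}r(n+q)+\|\mU^*\|_2^2\mu_{q+1}$ with probability at least
$1-e^{-r(n+q)}$. The estimation term has no logarithm and keeps its form below
the density $\log(n+q)/(n+q)$. The approximation term is not inflated by
sparsity at all.
\end{remark}

\begin{remark}[Feasibility of the Projected Parameter]\label{rmk:feasible}
Conditions (C1) and (C2) imply $\mTheta_q^*\in\mc F$ whenever
$M\ge C_\varphi^2$; see Step~1 of Supplementary Material~\ref{app:main}. With
no link between $\vvarphi$ and $M$, the conclusion of
Corollary~\ref{cor:original} would be false. Take $r=q=1$, $n=4p$, the linear
kernel, and scalar semantic vectors of which half are $1$ and half are $-1$.
Let $M=1$, $M_1=6$, $M_2=4$, $\rho^*=-6$, $\valpha^*=\bm 0$, $\mU^*=\vone_n$
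and $\varphi(x)=2x$. Then $\mu_2=0$, so the bound is $O(n\log n)$. But along
the vector of semantic signs, each row of $\mTheta^*$ has coefficient $2$,
while each row of a matrix in $\mc F$ has coefficient at most $1$. The squared
error is therefore at least $np=n^2/4$.
\end{remark}

\subsection{Uniform Control of the Noise}

Randomness enters the proof of Theorem~\ref{thm:main} only through the next
proposition, which is proved in Supplementary Material~\ref{app:noise}.

\begin{proposition}\label{prop:noise}
Let $\mY\in\{0,1\}^{n\times p}$ have independent entries with means at most
$\nu$, where $\nu>0$, and put $\mZ=\mY-\E\mY$. Fix an integer $k\ge1$, a
subspace $\mc S\subset\R^p$ of dimension at most $s$, and $t>0$. With
probability at least $1-e^{-t}$,
\[
\ip{\mZ}{\mD}\le8\nu\|\mD\|_F^2+k(n+2s)+2t
\]
for all $\mD\in\R^{n\times p}$ with rank at most $k$, rows in $\mc S$, and
$\|\mD\|_{\max}\le1$.
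\end{proposition}

\begin{remark}[Comparison with Spectral Arguments]
The closest analyses control the noise through a spectral norm. This is the
case for sparse networks in \citet{ma2020}, and for generalized factor models
in \citet{chen2022}, who obtain a log-free rate for bounded natural parameters
by extending a theorem of \citet{bandeira2016}. In the present setting, with
$\mQ$ an orthonormal basis of $\mc S$, that approach starts from
$\ip{\mZ}{\mD}\le\sqrt k\,\|\mZ\mQ\|_2\|\mD\|_F$. The matrix Bernstein
inequality \citep{tropp2012} then gives, with high probability,
\[
\|\mZ\mQ\|_2^2\lesssim\nu(n+s)\log(n+s)+\log^2(n+s),
\]
which is exactly the shape of $\mc E_{n,q,r}^2$. The proof of
\citet{tang2026} is in a supplement that was not available to us, so our
comparison is with this standard route.

The deterministic part of that route is essentially the same as ours. Its
probabilistic part rests on the matrix Laplace transform method and Lieb's
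concavity theorem, whereas Proposition~\ref{prop:noise} needs only the
inequalities of Jensen and Markov. Moreover, its logarithms cannot simply be
deleted. If $n=p=s$ and all means equal $\nu=1/n$, the largest row sum of
$\mY$ diverges in probability. Hence so does $\|\mZ\|_2$, although
$\nu(n+s)=2$.
\end{remark}

\begin{remark}[Connection to Averaging Arguments]
The individual devices are known. Bounding a supremum by shifting a Gaussian
measure is the PAC-Bayesian method of \citet{catoni2017}, which
\citet{zhivotovskiy2024} uses, also with uniform measures on balls, as a
substitute for nets in random matrix bounds. The halving step is a form of the
volume argument that \citet{blum1999} gave for universal portfolios.
Subtracting a penalty instead of localizing is the idea of offset processes
\citep{liang2015}. Moving the estimator toward its target by convexity is a
standard step in M-estimation \citep{vandegeer2002}. What we add is the use of
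a different device for each factor, under a normalization in which
$\|\mD\|_{\max}\le1$ forces every entry of the Gaussian perturbation to have
variance at most one. This is what preserves the factor $\nu$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The statistical error bound for KELP follows from three properties of the
difference of two feasible matrices: it has low rank, its rows lie in a fixed
subspace, and its entries are bounded. Using the third property in the noise
bound makes the proof elementary and the result sharper. The only property
required of $\widehat{\mTheta}\in\mc F$ is
$\mc L(\widehat{\mTheta})\le\mc L(\mTheta_q^*)$, so \eqref{eq:main} also holds
for any feasible matrix that meets this inequality. The local convergence of
projected gradient descent, Theorem~2 of \citet{tang2026}, is a separate result
that we have not treated.

\appendix
\section*{Supplementary Material}

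\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We may assume $k\le n$. The function
\[
\Lambda(\mX)=2\nu\sum_{i,j}(\cosh X_{ij}-1)
\]
is even, convex and at least $\nu\|\mX\|_F^2$. With $P_{ij}=\E Y_{ij}$, we have
$\log\E e^{xZ_{ij}}\le P_{ij}(e^x-1-x)\le2\nu(\cosh x-1)$ for all real $x$.
By independence,
\begin{equation}\label{eq:mgf}
\E e^{\ip{\mZ}{\mX}}\le e^{\Lambda(\mX)}\qquad\text{for every fixed }\mX.
\end{equation}
For $\mA\in\R^{n\times k}$, let $T_{\mA}$ be the linear space of products
$\mA\mB$ in which $\mB\in\R^{k\times p}$ has rows in $\mc S$. Its dimension is
at most $ks$. Define
\[
F(\mA)=\sup_{\mD\in T_{\mA}}\big\{\tfrac12\ip{\mZ}{\mD}-\Lambda(\mD)\big\}.
\]
This function is lower semicontinuous and lies between $0$ and
$\|\mZ\|_F^2/(16\nu)$, so all expectations below exist.

\paragraph{Step 1: a fixed left factor.}
We claim that
\begin{equation}\label{eq:fixed}
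\E e^{F(\mA)}\le2^{ks}\qquad\text{for every fixed }\mA.
\end{equation}
This is trivial if $T_{\mA}=\{\bm 0\}$. Otherwise, integrate with respect to
Lebesgue measure on $T_{\mA}$. For any $\mD\in T_{\mA}$, substituting
$(\mD+\mX)/2$ for $\mX$ and using
$2\Lambda((\mD+\mX)/2)\le\Lambda(\mD)+\Lambda(\mX)$ gives
\[
\int e^{\ip{\mZ}{\mX}-2\Lambda(\mX)}\,d\mX
\ \ge\ 2^{-ks}\,e^{\frac12\ip{\mZ}{\mD}-\Lambda(\mD)}
\int e^{\frac12\ip{\mZ}{\mX}-\Lambda(\mX)}\,d\mX .
\]
Pairing $\mX$ with $-\mX$ shows that the last integral is at least
$I=\int e^{-\Lambda(\mX)}\,d\mX\in(0,\infty)$. Taking the supremum over $\mD$,
the left side is thus at least $2^{-ks}e^{F(\mA)}I$. By \eqref{eq:mgf}, its
expectation is at most $I$. This proves \eqref{eq:fixed}.

\paragraph{Step 2: all left factors.}
Let $\mG\in\R^{n\times k}$ have independent standard normal entries,
independent of $\mY$, and let $\E_{\mG}$ denote expectation over $\mG$ alone.
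By \eqref{eq:fixed}, Fubini's theorem and Markov's inequality, with probability
at least $1-e^{-t}$,
\[
\log\E_{\mG}e^{F(\mG)}\le ks+t .
\]
Work on this event, and let $\mD$ be any matrix as in the proposition. Choose
$\mA\in\R^{n\times k}$ with $\mA^\top\mA=n\mI_k$ whose column space contains
that of $\mD$. Then $\mD=\mA\mB$, where $\mB=\mA^\top\mD/n$ has rows in
$\mc S$. Shift the Gaussian density by $\mA$, apply Jensen's inequality, and
note that $\mD+\mG\mB\in T_{\mA+\mG}$:
\begin{align}
ks+t&\ge\log\E_{\mG}\exp\big\{F(\mA+\mG)-\ip{\mA}{\mG}-\tfrac12nk\big\}
\notag\\
&\ge\E_{\mG}F(\mA+\mG)-\tfrac12nk\notag\\
&\ge\tfrac12\ip{\mZ}{\mD}-\E_{\mG}\Lambda(\mD+\mG\mB)-\tfrac12nk .
\label{eq:shift}
\end{align}
The entry $(\mG\mB)_{ij}$ is centered normal with variance
$\tau_j^2=\|\mB_{*j}\|^2=\|\mD_{*j}\|^2/n\le1$. Since $\cosh x\le e^{x^2/2}$,
and $e^{y/2}\le1+y$ for $0\le y\le2$,
\[
\E_{\mG}\cosh\{D_{ij}+(\mG\mB)_{ij}\}=e^{\tau_j^2/2}\cosh D_{ij}
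\le1+\tau_j^2+D_{ij}^2 .
\]
As $\sum_{i,j}\tau_j^2=\|\mD\|_F^2$, it follows that
$\E_{\mG}\Lambda(\mD+\mG\mB)\le4\nu\|\mD\|_F^2$. Substituting this into
\eqref{eq:shift} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the kernel.}
The functions $g_j=\mc K(\cdot,\ve_j)-p^{-1}\sum_{j'}\mc K(\cdot,\ve_{j'})$
have Gram matrix $\mK_c$ and norms at most $2\sqrt{C_K}$. Since $\vvarphi$ is
centered, $V^*_{j\ell}=\ip{\varphi_\ell}{g_j}_{\mc H}$. Write the projection of
$\varphi_\ell$ onto their span as $\sum_jA^*_{j\ell}g_j$. Then
$\mV^*=\mK_c\mA^*$ and
$\operatorname{tr}(\mA^{*\top}\mK_c\mA^*)\le C_\varphi^2$. With
$\mW=\mK_c^{1/2}\mA^*$, this gives
\[
\mV^*=\mK_c^{1/2}\mW,\qquad \mV_q^*=\mPsi_{[q]}\mPhi_{[q]}^\top\mW,\qquad
\|\mW\|_F\le C_\varphi .
\]
In particular, $\mTheta_q^*\in\mc F$ is automatic when $M\ge C_\varphi^2$.
Because $\|(\mI_p-\mPhi_{[q]}\mPhi_{[q]}^\top)\mK_c^{1/2}\|_2=\sqrt{\mu_{q+1}}$,
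\begin{equation}\label{eq:approx}
a:=\|\mTheta_q^*-\mTheta^*\|_F\le C_\varphi\|\mU^*\|_2\sqrt{\mu_{q+1}} .
\end{equation}
The rows of $\mK_c^{1/2}$, and hence those of $\mPsi_{[q]}$, have norms at most
$2\sqrt{C_K}$. So in each of $\mTheta^*$, $\mTheta_q^*$ and
$\widehat{\mTheta}$, every entry differs from the intercept by at most
\[
h=M+2\sqrt{MC_K}\,\max\{\sqrt M,C_\varphi\}.
\]

\paragraph{Step 2: the likelihood.}
Put $w=1+2h+M_1-M_2$ and $\mDelta=(\widehat{\mTheta}-\mTheta_q^*)/w$. Then
$\|\mDelta\|_{\max}\le1$, the rank of $\mDelta$ is at most $2r+1$, and its rows
lie in the span $\mc S$ of $\vone_p$ and the $q$ columns of $\mPhi_{[q]}$.

For all $x$ we have $e^{-|x|}/4\le\sigma'(x)\le\sigma(x)\le e^x$. Since
$\rho^*<0$, setting $\nu=e^{\rho^*+h+1}$ and $\kappa=e^{-2h-2}/4$ gives
\begin{equation}\label{eq:curv}
\kappa\nu\le\sigma'(x)\le\sigma(x)\le\nu
\qquad\text{whenever }|x-\rho^*|\le h+1 .
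\end{equation}
Thus $\E Y_{ij}\le\nu$ and
$\|\sigma(\mTheta^*)-\sigma(\mTheta_q^*)\|_F\le\nu a$.

Since $\mc L(\widehat{\mTheta})\le\mc L(\mTheta_q^*)$ and $w\ge1$, convexity of
$\mc L$ on $\R^{n\times p}$ gives
$\mc L(\mTheta_q^*+\mDelta)\le\mc L(\mTheta_q^*)$. Taylor's theorem at
$\mTheta_q^*$ and \eqref{eq:curv} now yield, with $\mZ=\mY-\sigma(\mTheta^*)$,
\begin{equation}\label{eq:basic}
\frac{\kappa\nu}{2}\|\mDelta\|_F^2\le\ip{\mY-\sigma(\mTheta_q^*)}{\mDelta}
\le\ip{\mZ}{\mDelta}+\nu a\|\mDelta\|_F .
\end{equation}

\paragraph{Step 3: the noise.}
Apply Proposition~\ref{prop:noise} with $k=2r+1$ and $s=q+1$ to the matrix
$\kappa\mDelta/32$. Since $k(n+2s)+2t\le m:=9r(n+q)+2t$, with probability at
least $1-e^{-t}$,
\[
\ip{\mZ}{\mDelta}\le\frac{\kappa\nu}{4}\|\mDelta\|_F^2+\frac{32m}{\kappa}.
\]
Inserting this and $a\|\mDelta\|_F\le\kappa\|\mDelta\|_F^2/8+2a^2/\kappa$ into
\eqref{eq:basic} gives
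\[
\|\mDelta\|_F^2\le\frac{16}{\kappa^2}\Big(\frac{16m}{\nu}+a^2\Big).
\]
Finally, $\|\widehat{\mTheta}-\mTheta^*\|_F\le w\|\mDelta\|_F+a$, where
$w\le(1+2h)(1+M_1-M_2)$. Together with $1/\nu\le e^{-\rho^*}$ and
\eqref{eq:approx}, this proves \eqref{eq:main}. \qed

\end{document}
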